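# Accelerated Compressed SGD with Thermostatted Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study synchronous distributed SGD in which each of $P$ processors sends $k$ bits per iteration about a $d$-dimensional problem. As in Murata and Suzuki (2019), only the average objective is assumed to be $L$-smooth and $\mu$-strongly convex, and one constant $\mathcal V$ bounds both sampling noise and data heterogeneity. Put $\omega=d/k$, $\kappa=L/\mu$ and $\nu=\mathcal V/(P\mu\varepsilon)$, where $\varepsilon$ is the target accuracy. Their iteration complexity contains the compression term $\omega\sqrt\kappa\,\nu^{1/4}$, and the best other guarantees we know under these assumptions contain $\omega\min\{\nu,\sqrt\kappa\}$. For $P\ge\omega$ we obtain
$$\widetilde O\big(\sqrt\kappa+\nu+\omega\sqrt\nu+(\omega\kappa)^{2/5}\nu^{1/5}\big),$$
and we give a version for every $P$. The term $\omega\sqrt\nu$ is optimal for $1\lesssim\nu\le\kappa$. Our method makes the compression error exactly Gaussian and uses it as the noise of a Langevin thermostat. The energy injected by compression is then bounded by an increment of differential entropy, so it telescopes over the iterations.

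## 1 Introduction

Data parallel stochastic gradient methods minimize
$$F(x)=\frac1P\sum_{p=1}^P\frac1N\sum_{i=1}^N f_{i,p}(x),\qquad x\in\mathbb R^d,$$
where processor $p$ holds $f_{1,p},\dots,f_{N,p}$. Exchanging gradients is often more expensive than computing them, so the messages are compressed.

Unbiased compression by a ratio $\omega$ multiplies the variance by about $\omega$. *Error feedback* removes this factor asymptotically by storing the compression errors and sending them later [2, 3]. At moderate accuracy, however, the stored errors can dominate the convergence rate. Murata and Suzuki [1] reduced their effect with Nesterov's acceleration. Their main result, Theorem 4.3, gives the method S-SNAG-EF the iteration complexity
$$\widetilde O\Big(\sqrt\kappa+\nu+\omega+\frac{\omega^{3/2}\sqrt\kappa}{\sqrt P}+\frac{\omega^{4/3}\kappa^{2/3}}{P^{1/3}}+\omega\sqrt\kappa\,\nu^{1/4}\Big).\tag{1}$$

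Two other strategies compete with (1). The first spends $\widetilde O(\omega)$ iterations transmitting each minibatch gradient accurately, and needs $\widetilde O(\nu+\omega\sqrt\kappa)$ iterations [4, 5]. The second runs accelerated SGD directly on compressed gradients, and needs $\widetilde O((1+\omega/P)\sqrt\kappa+\omega\nu)$ iterations by the additive-noise analysis of [6]. The better of the two therefore sends about $d\min\{\nu,\sqrt\kappa\}$ numbers per processor. We show that this amount can be reduced by a polynomial factor.

**Main contribution.** We construct a method called thermostatted error feedback (TEF) and a regularized version, Reg-TEF. They combine (i) compression with exactly Gaussian error, (ii) error feedback on a momentum variable, and (iii) acceleration with a thermostat.

> Under the assumptions of [1], with $b=\lceil 8\omega/P\rceil$, Reg-TEF reaches expected error $\varepsilon$ in
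> $$\widetilde O\big(b(\sqrt\kappa+\nu)+\omega\sqrt\nu+b^{3/5}(\omega\kappa)^{2/5}\nu^{1/5}\big)$$
> iterations. If $\min\{\omega,P\}\ge\kappa^{2/3}$ and $1\lesssim\nu\le\kappa$, each processor sends $\widetilde O(d\sqrt\nu)$ bits in total. In high dimension this is optimal up to logarithms.

| Method | Iterations, for $P\ge\omega$ | At $\omega=\nu=\sqrt\kappa$ |
|---|---|---|
| S-SNAG-EF [1] | (1) | $\kappa^{9/8}$ |
| Accurate minibatch gradients [4, 5] | $\nu+\omega\sqrt\kappa$ | $\kappa$ |
| Compressed accelerated SGD [6] | $\sqrt\kappa+\omega\nu$ | $\kappa$ |
| **TEF** (Theorem 4.3) | $\kappa^{2/3}+\nu+\omega\sqrt\nu$ | $\kappa^{3/4}$ |
| **Reg-TEF** (Theorem 5.1) | $\sqrt\kappa+\nu+\omega\sqrt\nu+(\omega\kappa)^{2/5}\nu^{1/5}$ | $\kappa^{3/4}$ |
| Lower bound (Proposition 6.1) | $\omega\sqrt\nu$, for $1\lesssim\nu\le\kappa$ | $\kappa^{3/4}$ |

*Table 1: Iteration complexities without logarithmic factors. The value $\nu=\sqrt\kappa$ corresponds to the largest $P$ at which uncompressed accelerated SGD has linear speedup.*

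**Related Work.** He et al. [5] proved that the rate $\nu+\omega\sqrt\kappa$ is optimal for zero-respecting methods with a worst-case compressor. Our method chooses its compressor and is not zero-respecting.

Several later results use smoothness of the local functions, which is not assumed here or in [1]. With exact gradients of smooth convex local functions, ADIANA needs $\widetilde O(\omega+(1+\omega/\sqrt P)\sqrt\kappa)$ iterations [7]. Gao et al. [8] accelerate error feedback for contractive compressors, with a factor $\omega^2$ in the deterministic term. Iosub and Levy [9] obtain small compression terms for a non-accelerated method, using smooth sample losses and, for heterogeneous data, full-precision anchors.

We borrow the following tools.

- Prescribing the law of the compression error is known as channel simulation [10, 11]. Hegazy et al. [12] applied it to federated Langevin dynamics and randomized smoothing.
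- Compressing differences from a shared estimate goes back to DIANA [13].
- Entropy functionals with a position–momentum cross term are standard for kinetic Langevin dynamics [14, 15].
- Random gradient locations and exponential integration times appear in [16, 17] and [18], respectively.
- Section 5 follows Catalyst [19], with the multilevel estimator of [20, 21].

The new ingredients are the realization of error feedback as a thermostat and the dimension-free analysis of the resulting discrete dynamics.

## 2 Notation and Assumptions

A bar, or $\operatorname{avg}$, denotes the average over processors. The letters $c,C$ denote positive universal constants. The assumptions are those of [1].

**Assumption 1.** $F$ has a minimizer $x_*$. We write $F_*=F(x_*)$.

**Assumption 2.** $\nabla F$ is $L$-Lipschitz.

**Assumption 3.** $\frac1{NP}\sum_{i,p}\|\nabla f_{i,p}(x)-\nabla F(x)\|^2\le\mathcal V$ for all $x$, where $\mathcal V>0$.

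**Assumption 4.** $F$ is $\mu$-strongly convex.

In one *iteration*, each processor evaluates at most one stochastic gradient and broadcasts $k\le d$ **bits**. This is no more than the $k$ coordinates allowed in [1]. Processors share a random seed. We call a quantity *public* if all of them can compute it. One step of our algorithm occupies several iterations, all of which are counted.

We are given $\Delta\ge\max\{\varepsilon,F(x_{\rm in})-F_*\}$, and we set
$$\omega=\frac dk,\quad\kappa=\frac L\mu,\quad\nu=\frac{\mathcal V}{P\mu\varepsilon},\quad b=\Big\lceil\frac{8\omega}P\Big\rceil,\quad K=bk,\quad\bar\omega=\frac dK\in\Big[\frac19,\frac P8\Big].$$
In our results, $\widetilde O$ hides polylogarithms in $P,\omega,\kappa,\nu,1/\nu$ and $\Delta/\varepsilon$. There is no further dependence on $d$.

## 3 Proposed Algorithm

We describe the three components and then the algorithm.

**Gaussian compression.** Let $\rho(x)$ be the least number of the form $2^j\sqrt{\mathcal V}$, with integer $j\ge0$, that is at least $\|x\|$. Then
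$$\rho(x)^2\le4\|x\|^2+\mathcal V.\tag{2}$$
To send $x$, a processor announces $j$, sets $a=x/\rho(x)$, and repeats the following $K$ times independently:

1. Privately draw $\zeta\sim\mathcal N(a,I)$ and $X\sim{\rm Exp}(1)$.
2. In a fresh public sequence $z_1,z_2,\ldots$ of standard Gaussian vectors, find the first index $\iota$ with $\langle a,z_\iota\rangle\ge\langle a,\zeta\rangle-X$.
3. Send $\iota$ with the Elias gamma code, using at most $2\log_2\iota+1$ bits.

The decoded vector $\mathcal G(x,K)$ is $\rho(x)$ times the mean of the $K$ selected vectors. It is thus $K$-sparse in a public Gaussian dictionary.

**Lemma 3.1.** *The law of $\mathcal G(x,K)$ is $\mathcal N(x,\rho(x)^2I/K)$. If all processors compress independently, the longest message has expected length $O(K+\log P)$, excluding the exponents $j$.*

**Error feedback.** We store a momentum $u$ in the form $u=\hat u-\eta\bar m$. Here $\hat u$ is public and $m_p$ is the untransmitted part held by processor $p$. Transferring part of $m_p$ to $\hat u$ leaves $u$ unchanged, so $u$ is updated without compression error.

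**Acceleration with a thermostat.** The iterate moves with a public velocity $v=u+w$. Both $u$ and $w$ respond immediately to the gradient. All compression noise enters $w$, which has an additional friction $\gamma$. We keep the noise variance exactly constant, so this friction and noise together preserve a fixed Gaussian law $\mathcal N(0,\tau I)$.

**Proposed Algorithm: TEF.** Given $\alpha,\gamma\in(0,1)$ and an integer $J$, put
$$\eta=\frac\alpha{\sqrt\mu},\qquad\sigma^2=\frac{\mathcal V}{PK},\qquad\tau=\frac{\eta^2\sigma^2}{2\gamma-\gamma^2},\qquad T_0=\Big\lceil\frac{64}\alpha\Big\rceil.$$

> **Algorithm 1: one stage of TEF$(F,x_{\rm in})$**
>
> Publicly draw independent $x_0\sim\mathcal N(x_{\rm in},\tau I/L)$ and $\hat u,w\sim\mathcal N(0,\tau I)$. Set $v=\hat u+w$ and $m_p=0$. For $t=0,\dots,T_0-1$:
>
> 1. Publicly draw $S\sim{\rm Exp}(1)$, set $s=\eta S$, and draw $r$ uniformly from $[0,s]$. Set $y=x_t+rv$.
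> 2. Each processor computes $g_p=\nabla f_{i_p,p}(y)$ with an independent uniform index $i_p$.
> 3. Set $h=0$ and repeat $J$ times: $h\leftarrow h+\operatorname{avg}\mathcal G(g_p-h,K)$.
> 4. Set $q_p=(2-\gamma)S(g_p-h)+\gamma m_p$. Announce $\rho(q_p)$ and set $B=\lceil\operatorname{avg}\rho(q_p)^2/\mathcal V\rceil$.
> 5. Let $\hat q$ be $\operatorname{avg}\mathcal G(q_p,BK)$ plus a public centered Gaussian vector with covariance $\big(\sigma^2-\operatorname{avg}\rho(q_p)^2/(PBK)\big)I$.
> 6. Set $v\leftarrow(1-\alpha)[(1-\gamma)v+\gamma\hat u-(2-\gamma)sh-\eta\hat q]$, and then $x_{t+1}=y+(s-r)v$.
> 7. Send $\hat m_p=\mathcal G(m_p,K)$ and update
> $$\hat u\leftarrow(1-\alpha)(\hat u-sh-\eta\gamma\operatorname{avg}\hat m_p),\qquad m_p\leftarrow(1-\alpha)(m_p+S(g_p-h)-\gamma\hat m_p).$$
>
> Return $x_{\rm out}=T_0^{-1}\sum_{t<T_0}x_t$.

TEF runs $\lceil\log_2(2\Delta/\varepsilon)\rceil$ stages, each starting from the previous output.

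*Remark (Difference from previous algorithms).* Line 4 is a damped error feedback correction like the one in [1]. The exact Gaussian law in line 5 is essential to our proof, and we make no claim for coordinate sparsification.

## 4 Convergence Analysis

Assumptions 1–4 hold throughout. Proofs are in Appendix A. Let $u_t,w_t$ be the values of $u=\hat u-\eta\bar m$ and $w=v-u$ at the start of step $t$, and define
$$H_t=F(x_t)-F_*+\tfrac12\|u_t\|^2+\tfrac12\|w_t\|^2,\qquad\mathcal E=\tau d+\frac{\alpha\mathcal V}{P\mu}.$$

**Proposition 4.1 (Optimization error).** *There is a universal $c_0>0$ such that, if $\alpha\le(c_0/\kappa)^{2/3}$ and $\gamma\le c_0\sqrt\alpha$, one stage satisfies*
$$\mathbb E F(x_{\rm out})-F_*\le\frac1{T_0}\sum_{t<T_0}\mathbb EH_t\le\frac12\big(F(x_{\rm in})-F_*\big)+C\log(4\kappa)\,\mathcal E.$$

*Remark.* Compression injects energy of order $\gamma\tau d$ in each step. Summing this over a stage would give $\gamma\tau d/\alpha$. The entropy argument replaces the factor $\gamma/\alpha$ by $\log(4\kappa)$.

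The next proposition controls the stored errors, and hence the message lengths.

**Proposition 4.2 (Communication).** *Suppose also that $\gamma\le1/(1+4\bar\omega)$, that $T_0^{-1}\sum_{t<T_0}\mathbb EH_t\le\Delta$, and that $J=\lceil\log_2(2+L\Delta/\mathcal V)\rceil$. Then one stage takes $\widetilde O(bT_0)$ iterations in expectation.*

Together these give our first complexity bound.

**Theorem 4.3 (Strongly convex).** *Let*
$$\alpha^{-1}=C\log(4\kappa)\big(\kappa^{2/3}+\nu+\bar\omega\sqrt\nu\big),\qquad\gamma=\min\{(1+4\bar\omega)^{-1},c_0\sqrt\alpha\},$$
*with $C$ sufficiently large and $J$ as above. Then TEF achieves $\mathbb EF(x_{\rm out})-F_*\le\varepsilon$ in*
$$\widetilde O\big(b(\kappa^{2/3}+\nu)+\omega\sqrt\nu\big)\tag{3}$$
*expected iterations. With truncation and repetition, the same bound holds as a deterministic iteration budget.*

**Asymptotic view.** If $P\ge\omega$, the leading term of (3) as $\varepsilon\to0$ is the term $\nu$ of uncompressed SGD.

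**Non-asymptotic view.** The compression term $\omega\sqrt\nu$ does not involve $L$. It is smaller than $\omega\min\{\nu,\sqrt\kappa\}$ by the factor $\min\{\sqrt\nu,\sqrt{\kappa/\nu}\}$, which reaches $\kappa^{1/4}$ at $\nu=\sqrt\kappa$.

## 5 Extension by Recursive Regularization

The term $\kappa^{2/3}$ in (3) comes from discretization. We reduce it by applying TEF to better conditioned subproblems. For $1\le R\le\sqrt\kappa$, set
$$\lambda=\mu R^2,\quad n=\lceil5R\rceil,\quad I_0=\lceil\log_2n\rceil,\quad\delta_0=\frac\varepsilon{200nI_0},\quad a_j=\frac j2,\quad A_j=\frac{j(j+1)}4.$$

> **Algorithm 2: one stage of Reg-TEF$(F,x_{\rm in})$**
>
> Set $x_0=z_0=x_{\rm in}$. For $j=1,\dots,n$:
>
> 1. Set $y_j=(A_{j-1}x_{j-1}+a_jz_{j-1})/A_j$.
> 2. Let $\pi^{(i)}$ denote the output of TEF on $F+\frac\lambda2\|\cdot-y_j\|^2$, started at $y_j$, with accuracy $2^{-i}\delta_0$ and initial gap bound $C\kappa^2\Delta$. Only the outputs used below are computed.
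> 3. Publicly draw $i\ge1$ with probability $2^{-i}$. If $i\le I_0$, set $\hat\pi=\pi^{(0)}+2^i(\pi^{(i)}-\pi^{(i-1)})$. Otherwise set $\hat\pi=\pi^{(0)}$.
> 4. Set $x_j=\pi^{(0)}$ and $z_j=z_{j-1}-a_j(y_j-\hat\pi)$.
>
> Return $x_n$.

Reg-TEF also runs $\lceil\log_2(2\Delta/\varepsilon)\rceil$ stages.

**Theorem 5.1 (Main theorem).** *Suppose Assumptions 1–4 hold. For all $d$, $k\le d$ and $P$, Reg-TEF with a suitable $R$ achieves $\mathbb EF(x_{\rm out})-F_*\le\varepsilon$ in*
$$\widetilde O\Big(b(\sqrt\kappa+\nu)+\omega\sqrt\nu+b^{3/5}(\omega\kappa)^{2/5}\nu^{1/5}\Big)\tag{4}$$
*expected iterations. With truncation and repetition, the same bound holds as a deterministic budget.*

The proof is in Appendix B.

*Remark (Comparison).* Let $P\ge\omega$ and $\nu\le\kappa$. The last term of (4) is a weighted geometric mean of $\sqrt\kappa$ and $\omega\kappa^{1/4}\sqrt\nu$, so (4) is bounded by (1). At $\nu=\sqrt\kappa$, it improves on both competing strategies of Section 1 by the factor $\min\{\omega^{3/5},\kappa^{1/4}\}$. Those strategies remain preferable for some other parameters, and the best of the three can be selected in advance.

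*Remark (General convex objectives).* If $F$ is only convex and $\|x_{\rm in}-x_*\|\le D$, add the regularizer $\frac\varepsilon{2D^2}\|x-x_{\rm in}\|^2$. The term $\omega\sqrt\nu$ then becomes $O(\omega D\sqrt{\mathcal V/P}/\varepsilon)$.

## 6 Sharpness of the Compression Term

The following bound allows arbitrary messages, query points and local computation in the model of Section 2. It is proved in Appendix C.

**Proposition 6.1.** *Fix $L,\mu,\mathcal V,\varepsilon$, $P\ge2$ and an integer $\omega$, with $C\le\nu\le\kappa$. For all sufficiently large $d$ divisible by $4\omega$, any algorithm that achieves expected error $\varepsilon$ in $T$ iterations on every instance satisfying Assumptions 1–4 and $F(0)-F_*\le\sqrt\nu\,\varepsilon$ must have $T\ge c\,\omega\sqrt\nu$.*

Since $b\le9\omega/\min\{\omega,P\}$, Theorem 4.3 matches this bound whenever
$$\min\{\omega,P\}\gtrsim\sqrt\nu+\kappa^{2/3}/\sqrt\nu.$$
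In this regime the high-dimensional minimax iteration complexity is $\widetilde\Theta(\omega\sqrt\nu)$.

## 7 Conclusion

Running error feedback as a thermostat gives the optimal compression term $\omega\sqrt\nu$ without any smoothness of the local functions. We do not know whether the last term of (4) is necessary, and we do not claim that the dependence on $b$ is optimal. Our bounds count gradients and bits. We have not optimized the local cost of the encoder or tested the method experimentally.

## A Analysis of TEF

### A.1 The compressor

**Proof of Lemma 3.1.** Put $\vartheta=\langle a,\zeta\rangle-X$. The joint density of $(\zeta,\vartheta)$ is proportional to
$$e^{-\|\zeta\|^2/2}\,e^{\vartheta}\,\mathbf 1\{\langle a,\zeta\rangle\ge\vartheta\}.$$
Given $\vartheta$, both $\zeta$ and $z_\iota$ are therefore standard Gaussians conditioned on the same set. Hence $z_\iota\sim\mathcal N(a,I)$, which proves the first claim.

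Write $\langle a,\zeta\rangle=\|a\|^2+\|a\|Y$ with $Y\sim\mathcal N(0,1)$. Given $(\zeta,X)$, the index $\iota$ is geometric. Since $\|a\|\le1$, its success probability is at least the standard normal tail at $1+|Y|$, which is at least $ce^{-(1+|Y|)^2}$. Jensen's inequality gives
$$\mathbb E\iota^{1/4}\le C\,\mathbb Ee^{(1+|Y|)^2/4}\le C.$$
Thus the message lengths $l_p$ satisfy $\mathbb E2^{l_p/8}\le C^K$, and $\mathbb E\max_pl_p\le8\log_2(PC^K)$. ∎

### A.2 Analysis of the entropy

In A.2 and A.3 we take $x_*=0$, $F_*=0$ and $L=1$. The last normalization is the change of variable $x\mapsto\sqrt Lx$, which leaves $u,w,\tau,H_t$ and $\mathcal E$ unchanged. The hypotheses of Proposition 4.1 give
$$\alpha\le\eta,\qquad\eta^2\le c_0\sqrt\alpha,\qquad\gamma\le c_0\sqrt\alpha.\tag{5}$$

By Lemma 3.1, $\hat q=\bar q-\sigma\xi$, where $\xi$ is standard Gaussian conditionally on everything before line 5. Let $Z=(x,u,w)$ be the state before a step and $Z'=(x',u',w')$ the state after it. Substituting $u=\hat u-\eta\bar m$ and $v=u+w$ into lines 6 and 7 gives the exact recursion
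$$\begin{aligned}
&y=x+rv,\qquad u^+=u-s\bar g,\qquad w^+=w-s\bar g,\\
&w^{++}=(1-\gamma)w^++\eta\sigma\xi,\\
&u'=(1-\alpha)u^+,\qquad w'=(1-\alpha)w^{++},\qquad x'=y+(s-r)(u'+w').
\end{aligned}\tag{6}$$
Both $h$ and the $m_p$ have cancelled. All states have finite second moments by Assumptions 2 and 3. Let $\operatorname{Ent}$ denote differential entropy.

**Lemma A.1.** *Every $\operatorname{Ent}(Z_t)$ is finite, and*
$$\tfrac12\mathbb E\big(\|w^{++}\|^2-\|w^+\|^2\big)\le\tau\big(\operatorname{Ent}(Z')-\operatorname{Ent}(Z)+4\alpha d\big).$$

*Proof.* Suppose $\operatorname{Ent}(Z)$ is finite, as it is initially. Condition on $\mathcal D=(s,r,i_1,\dots,i_P)$, which is independent of $Z$. Then $\bar g$ is a measurable function of $y$. So $Z\mapsto(y,u^+,w^+)$ is a composition of two shears, and it preserves Lebesgue measure and entropy.

The transition $(y,u^+,w^+)\mapsto(y,u^+,w^{++})$ preserves $\mathcal N(0,\tau I_{3d})$. By the data processing inequality, it does not increase the relative entropy to this Gaussian. That relative entropy equals $\mathbb E\|\cdot\|^2/(2\tau)-\operatorname{Ent}$ up to a constant. Averaging over $\mathcal D$ gives
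$$\tfrac12\mathbb E(\|w^{++}\|^2-\|w^+\|^2)\le\tau\big(\operatorname{Ent}(y,u^+,w^{++}\mid\mathcal D)-\operatorname{Ent}(Z)\big).$$
The last line of (6) is a linear map with determinant $(1-\alpha)^{2d}\ge e^{-4\alpha d}$. Also $\operatorname{Ent}(Z'\mid\mathcal D)\le\operatorname{Ent}(Z')$. This proves the inequality and shows that $\operatorname{Ent}(Z')>-\infty$. The finite second moment bounds $\operatorname{Ent}(Z')$ from above. ∎

### A.3 Analysis of the energy

Let $H=F(x)+\frac12\|u\|^2+\frac12\|w\|^2$ and $\theta=1-\gamma/2$. Define
$$\chi(x,v)=\int_0^\infty te^{-t/\eta}\|\nabla F(x+tv)\|^2dt,$$
$$\Phi(Z)=F(x)+\frac12\|u\|^2+\frac\theta2\|w\|^2+\chi(x,v)+\frac{\sqrt\mu}4\langle u,x\rangle.$$
The term $\chi$ will cancel the leading discretization error. We have $\|\nabla F(x)\|^2\le2H$, $\|v\|^2\le4H$ and $\mu\|x\|^2\le2F(x)$. Hence $0\le\chi\le C\eta^2H$, and the cross term has absolute value at most $H/4$. For small $c_0$,
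$$H/2\le\Phi\le2H.\tag{7}$$

**Lemma A.2.** *For sufficiently small $c_0$,*
$$\mathbb E\Phi(Z')-\mathbb E\Phi(Z)\le-\frac\alpha{16}\mathbb EH+\theta\tau\big(\operatorname{Ent}(Z')-\operatorname{Ent}(Z)\big)+C\alpha\mathcal E.$$

*Proof.* Write $\mathbb E_Z$ for expectation given $Z$, and $\mathbb E_\circ$ for expectation given $(Z,s,r)$. In this proof, $\lesssim$ and $O(\cdot)$ hide a universal constant times a fixed power of $1+S$. Such factors have bounded expectation. We write $\mathrm{Err}$ for a universal multiple of
$$(\eta^4+\gamma\eta^2+\alpha\eta+\alpha\gamma)H+\gamma\eta^2\tau d+\eta^2\mathcal V/P.$$

Put $G(t)=\nabla F(x+tv)$ and $\phi(t)=\|G(t)\|^2$. For $0\le t\le s$,
$$\|G(t)\|\lesssim\sqrt H,\qquad\|G(t)-G(0)\|\lesssim\eta\sqrt H.$$
Independent sampling gives $\mathbb E_\circ\bar g=G(r)$ and $\mathbb E_\circ\|\bar g-G(r)\|^2\le\mathcal V/P$.

Let $v'=u'+w'$ and $\delta=v'-v$. Then $x'=x+sv+(s-r)\delta$ and
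$$\delta=-\alpha v+(1-\alpha)\big(-\gamma w-(2-\gamma)s\bar g+\eta\sigma\xi\big).$$
Since $\eta^2\sigma^2\le2\gamma\tau$, it follows that
$$\begin{aligned}
\|\mathbb E_\circ\delta+2sG(r)+\gamma w\|&\lesssim(\alpha+\gamma\eta)\sqrt H,\\
\mathbb E_\circ\|\delta\|^2&\lesssim(\eta^2+\gamma^2)H+\gamma\tau d+\eta^2\mathcal V/P.
\end{aligned}\tag{8}$$

*Step 1: the objective.* Smoothness gives
$$F(x')\le F(x+sv)+(s-r)\langle G(s),\delta\rangle+\tfrac12s^2\|\delta\|^2.$$
Using (8) and $\mathbb E(s-r)=\eta/2$,
$$\mathbb E_ZF(x')\le\mathbb E_Z\big[F(x+sv)-2s(s-r)\langle G(s),G(r)\rangle\big]-\frac{\gamma\eta}2\langle G(0),w\rangle+\mathrm{Err}.\tag{9}$$

*Step 2: the gradient update of the momenta.* Since $r$ is uniform on $[0,s]$,
$$\mathbb E_Z[s\langle G(r),v\rangle]=\mathbb E_ZF(x+sv)-F(x).$$
Together with $u+\theta w=v-\gamma w/2$, this yields
$$\begin{aligned}
&\tfrac12\mathbb E_Z\big[\|u^+\|^2+\theta\|w^+\|^2-\|u\|^2-\theta\|w\|^2\big]\\
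&\qquad\le F(x)-\mathbb E_ZF(x+sv)+\frac{\gamma\eta}2\langle G(0),w\rangle+\mathbb E_Z[s^2\phi(r)]+\mathrm{Err}.
\end{aligned}\tag{10}$$

*Step 3: the corrector.* We have $2\langle G(s),G(r)\rangle=\phi(s)+\phi(r)-\|G(s)-G(r)\|^2$. The terms of (9) and (10) that are quadratic in $G$ therefore sum to at most
$$\mathbb E_Z[sr\phi(r)-s(s-r)\phi(s)]+\mathrm{Err}.$$
Because $s$ is exponential with mean $\eta$,
$$\mathbb E_Z[sr\phi(r)]=\int_0^\infty te^{-t/\eta}\phi(t)\,dt=\chi(x,v),$$
$$\mathbb E_Z[s(s-r)\phi(s)]=\int_0^\infty\frac{t^2}{2\eta}e^{-t/\eta}\phi(t)\,dt=\mathbb E_Z\chi(x+sv,v).$$
The arguments of $\nabla F$ in $\chi(x',v')$ and $\chi(x+sv,v)$ differ by $(s-r+t)\delta$. By smoothness,
$$\chi(x',v')-\chi(x+sv,v)\lesssim\eta^3\sqrt H\|\delta\|+\eta^4\|\delta\|^2\lesssim\eta^4H+\eta^2\|\delta\|^2.$$
Adding (9) and (10) and using (8), we conclude that
$$\mathbb E_Z\Big[F(x')+\tfrac12\|u^+\|^2+\tfrac\theta2\|w^+\|^2+\chi(x',v')\Big]\le F(x)+\tfrac12\|u\|^2+\tfrac\theta2\|w\|^2+\chi(x,v)+\mathrm{Err}.\tag{11}$$

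*Step 4: friction.* The vectors $\mathbb E_Zu^+$ and $\mathbb E_Zw^{++}$ are within $C(\eta+\gamma)\sqrt H$ of $u$ and $w$. By Jensen's inequality,
$$\tfrac12\mathbb E_Z\big[\|u'\|^2-\|u^+\|^2+\theta\|w'\|^2-\theta\|w^{++}\|^2\big]\le-\alpha(\|u\|^2+\|w\|^2)+\mathrm{Err}.\tag{12}$$

*Step 5: the cross term.* Convexity gives
$$\langle G(r),x\rangle\ge F(y)-r\langle G(r),v\rangle\ge F(x)-O(\eta H).$$
With (6) and (8), we obtain
$$\begin{aligned}
\mathbb E_\circ\langle u'-u,x\rangle&\le-\alpha\langle u,x\rangle-sF(x)+O(\eta^2H),\\
\mathbb E_\circ\langle u,x'-x\rangle&\le s\langle u,v\rangle+O(\eta(\eta+\gamma)H),\\
\mathbb E_\circ\langle u'-u,x'-x\rangle&\lesssim\eta^2(H+\mathcal V/P+\gamma\tau d).
\end{aligned}$$
Add these inequalities and multiply by $\sqrt\mu/4$, recalling that $\sqrt\mu=\alpha/\eta\le1$. Since $-\sqrt\mu\langle u,x\rangle\le\|u\|^2+F(x)/2$ and $\langle u,v\rangle\le\frac32\|u\|^2+\frac12\|w\|^2$,
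$$\frac{\sqrt\mu}4\mathbb E_Z[\langle u',x'\rangle-\langle u,x\rangle]\le\frac\alpha8\big(-F(x)+5\|u\|^2+\|w\|^2\big)+\mathrm{Err}.\tag{13}$$

Summing (11), (12) and (13) gives
$$\mathbb E_Z\Phi(Z')-\Phi(Z)\le-\frac\alpha8H+\frac\theta2\mathbb E_Z\big(\|w^{++}\|^2-\|w^+\|^2\big)+\mathrm{Err}.$$
By (5), $\mathrm{Err}\le C\sqrt{c_0}\,\alpha H+C\alpha\mathcal E$. Choose $c_0$ so that $C\sqrt{c_0}\le1/16$, take expectations, and apply Lemma A.1. ∎

**Proof of Proposition 4.1.** Initially $\operatorname{Ent}(Z_0)=\frac{3d}2\log(2\pi e\tau)$. By (7), $\|Z\|^2\le2\kappa H\le4\kappa\Phi$. Nonnegativity of the relative entropy to $\mathcal N(0,4\kappa\tau I_{3d})$ therefore gives
$$\tau\big(\operatorname{Ent}(Z_{T_0})-\operatorname{Ent}(Z_0)\big)\le\tfrac32\tau d\log(4\kappa)+\tfrac12\mathbb E\Phi(Z_{T_0}).$$
Sum Lemma A.2 over the stage. Since $\mathbb E\Phi(Z_0)\le2F(x_{\rm in})+3\tau d$, we get
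$$\frac\alpha{16}\sum_{t<T_0}\mathbb EH_t\le2F(x_{\rm in})+C\tau d\log(4\kappa)+C\alpha T_0\mathcal E.$$
Divide by $\alpha T_0/16\ge4$. The first inequality of the proposition follows from convexity. ∎

### A.4 Analysis of the communication

**Proof of Proposition 4.2.** Let $\hat V=\operatorname{avg}\|g_p-\bar g\|^2$. Its expectation given $y$ and $S$ is at most $\mathcal V$. By Lemma 3.1, (2) and $\bar\omega\le P/8$, one pass of line 3 satisfies
$$\mathbb E\big[\|h_{\rm new}-\bar g\|^2\mid h,(g_p)\big]\le\tfrac12\|h-\bar g\|^2+\tfrac12\hat V+\tfrac18\mathcal V.$$
After $J$ passes, the conditional mean of $\operatorname{avg}\|g_p-h\|^2$ is at most $2\hat V+\mathcal V/4+2^{-J}\|\bar g\|^2$. Hence at step $t$,
$$Y_t:=\mathbb E\big[S^2\operatorname{avg}\|g_p-h\|^2\big]\le C(\mathcal V+2^{-J}L\,\mathbb EH_t).$$
The choice of $J$ gives $\sum_tY_t\le CT_0\mathcal V$.

Next, (2) and $\gamma(1+4\bar\omega)\le1$ imply
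$$\mathbb E\big[\|m_p-\gamma\hat m_p\|^2\mid m_p\big]\le(1-\gamma)\|m_p\|^2+\gamma\mathcal V.$$
Let $M_t=\mathbb E\operatorname{avg}\|m_p\|^2$ at the start of step $t$. Young's inequality with parameter $\gamma/2$ gives
$$M_{t+1}\le(1-\gamma/2)M_t+2\gamma\mathcal V+3Y_t/\gamma.$$
Since $M_0=0$, we get $\gamma^2\sum_tM_t\le CT_0\mathcal V$. The multipliers in line 4 therefore satisfy
$$\sum_t\mathbb EB_t\le C\sum_t\Big(1+\frac{Y_t+\gamma^2M_t}{\mathcal V}\Big)\le CT_0.$$
By Lemma 3.1, sending all indices takes $O(T_0(J+2)(b+\log P))$ expected iterations.

It remains to count the exponents, which we send in unary. Let $\Sigma_t$ be the sum of $\rho^2/\mathcal V$ over all messages of step $t$. The exponents of that step take at most $(J+2)(1+\log_2\Sigma_t)$ iterations. The preceding estimates give
$$\frac1{T_0}\sum_t\mathbb E\Sigma_t\le CP(J+2)\big(\gamma^{-2}+L\Delta/\mathcal V\big).$$
By Jensen's inequality, the exponents take $\widetilde O(T_0)$ expected iterations in total. ∎

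**Proof of Theorem 4.3.** We have $\tau d\le\alpha^2\bar\omega\nu\varepsilon/\gamma$. Using $\bar\omega\ge1/9$ and $2\alpha^{3/2}\bar\omega\le\alpha+\alpha^2\bar\omega^2$, we obtain
$$\mathcal E\le C(\alpha+\alpha^2\bar\omega^2)\nu\varepsilon.$$
Our choice of $\alpha$ thus makes the additive term of Proposition 4.1 at most $\varepsilon/4$. Apply that proposition conditionally on the starting point of each stage. The expected gaps and average energies stay at most $\Delta$, and the final expected gap is at most $\varepsilon$. Proposition 4.2 bounds the expected cost by $\widetilde O(b/\alpha)$, which is (3) because $b\bar\omega=\omega$.

This argument only needs the initial gap to be at most $\Delta$ *in expectation*. It therefore also covers a starting point and objective determined by earlier randomness.

For a deterministic budget, run the method with accuracy $\varepsilon/3$ and stop it at twice the bound on its expected cost. It finishes with probability at least $1/2$. Conditionally on finishing, its expected gap is at most $2\varepsilon/3$. Make $\lceil\log_2(3\Delta/\varepsilon)\rceil$ independent attempts from $x_{\rm in}$. Return the first finished output, or $x_{\rm in}$ if none finishes. The expected gap is at most $\varepsilon$. ∎

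## B Analysis of Reg-TEF

**Proof of Theorem 5.1.** Consider a stage with expected initial gap $\Delta_0\le\Delta$, and put
$$\Psi_j=A_j(F(x_j)-F_*)+\frac\lambda2\|z_j-x_*\|^2.$$
Let $\pi$ and $M$ be the minimizer and minimum value of $F+\frac\lambda2\|\cdot-y_j\|^2$. Set $g=\lambda(y_j-\pi)=\nabla F(\pi)$. Convexity gives, for all $x$,
$$F(x)\ge M+\frac{\|g\|^2}{2\lambda}+\langle g,x-y_j\rangle.$$
Apply this at $x_{j-1}$ and $x_*$ with weights $A_{j-1}$ and $a_j$. Since $a_j^2\le A_j$, the point $z^\circ=z_{j-1}-a_jg/\lambda$ satisfies
$$A_j(M-F_*)+\frac\lambda2\|z^\circ-x_*\|^2\le\Psi_{j-1}.\tag{14}$$

Assume for now that the gap bound supplied to TEF is valid. Theorem 4.3 and strong convexity give
$$\mathbb EF(x_j)\le\mathbb EM+\delta_0,\qquad\mathbb E\|\pi^{(i)}-\pi\|^2\le2^{1-i}\delta_0/\lambda.$$
Given the past, $\hat\pi$ has the same mean as $\pi^{(I_0)}$. Its conditional bias $\beta$ and its mean square error therefore satisfy
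$$\mathbb E\|\beta\|^2\le\frac{2\delta_0}{n\lambda},\qquad\mathbb E\|\hat\pi-\pi\|^2\le\frac{4\delta_0}\lambda+2\sum_{i=1}^{I_0}2^i\,\mathbb E\|\pi^{(i)}-\pi^{(i-1)}\|^2\le\frac{28I_0\delta_0}\lambda.$$
As $z_j=z^\circ+a_j(\hat\pi-\pi)$, Young's inequality gives
$$\mathbb E\|z_j-x_*\|^2\le(1+1/n)\,\mathbb E\|z^\circ-x_*\|^2+a_j^2\big(n\mathbb E\|\beta\|^2+\mathbb E\|\hat\pi-\pi\|^2\big).$$
Combining this with (14) and $M\ge F_*$ yields $\mathbb E\Psi_j\le(1+1/n)\mathbb E\Psi_{j-1}+16A_jI_0\delta_0$. Hence
$$\mathbb E\Psi_j\le e\big(R^2\Delta_0+16nA_nI_0\delta_0\big)\qquad(j\le n).\tag{15}$$

The right side is at most $C\kappa\Delta$. Thus (15) at index $j-1$ implies $\mathbb E\|y_j-x_*\|^2\le C\kappa\Delta/\mu$, and so $\mathbb EF(y_j)-F_*\le C\kappa^2\Delta$. This justifies the supplied gap bound by induction on $j$.

Since $A_n\ge25R^2/4$, (15) gives $\mathbb EF(x_n)-F_*\le\Delta_0/2+\varepsilon/4$. The prescribed number of stages therefore reaches accuracy $\varepsilon$.

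We now count iterations. Each subproblem has variance bound $\mathcal V$ and condition number at most $2\kappa/R^2$. At level $i$, its parameter $\nu$ equals $2^i\mathcal V/(P\lambda\delta_0)=\widetilde O(2^i\nu/R)$. That level is computed with probability $O(2^{-i})$. By (3), the total expected cost is
$$\widetilde O\big(b\kappa^{2/3}R^{-1/3}+b\nu+\omega\sqrt{\nu R}\big).$$
Take $R$ to be the point of $[1,\sqrt\kappa]$ nearest to $\big(b\kappa^{2/3}/(\omega\sqrt\nu)\big)^{6/5}$. The first and last terms then sum to

- $O(\omega\sqrt\nu)$ at the left endpoint,
- $O(b\sqrt\kappa)$ at the right endpoint,
- $O(b^{3/5}(\omega\kappa)^{2/5}\nu^{1/5})$ in the interior.

This proves (4). The deterministic budget follows as in Theorem 4.3. ∎

## C Analysis of the Lower Bound

**Proof of Proposition 6.1.** We split a chain between two processors, as in [22], and cap its gradients, as in [23]. Suppose a fixed $T\ge1$ suffices for infinitely many $d=4n$. We prove $T\ge c\omega\sqrt\nu$, which implies the proposition. Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$.

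*Step 1: the instance.* Identify $\mathbb R^d$ with $\mathbb C^n\times\mathbb C^n$. Let $U,W$ be independent Haar unitary matrices, let $Q(x^1,x^2)=(Wx^2,Ux^1)$, and let $e$ be a unit vector in the first block. Set
$$\ell=\lfloor2^{-12}\sqrt\nu\rfloor\ge2,\qquad\Lambda=\ell(\ell-1),\qquad D^2=2^{13}\ell\varepsilon/\mu,\qquad\rho=D\ell^{-3/2}.$$
Let $\psi(t)=t^2/2$ for $t\le\rho$ and $\psi(t)=\rho t-\rho^2/2$ otherwise. Take $N=1$. Every processor holds $\frac\mu2\|x-De\|^2$. Processors 1 and 2 additionally hold
$$P\mu\Lambda\,\psi(\|x^2-Ux^1\|)\qquad\text{and}\qquad P\mu\Lambda\,\psi(\|x^1-Wx^2\|),$$
respectively. The average $F$ is $\mu$-strongly convex, with smoothness constant at most $\mu(1+4\Lambda)\le L$. The variance is at most $4P(\mu\Lambda\rho)^2\le\mathcal V$. Also $F(0)-F_*\le\mu D^2/2\le\sqrt\nu\,\varepsilon$.

If $\psi$ were quadratic everywhere, the minimizer would be
$$x^\circ=D\big(I+\Lambda(2I-Q-Q^*)\big)^{-1}e=\frac D{2\ell-1}\sum_{j\in\mathbb Z}(1-1/\ell)^{|j|}Q^je.$$
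For a Haar unitary $X$ and $j\ge1$, we have $\mathbb E|\operatorname{tr}X^j|^2=\min\{j,n\}$ [24]. Conjugation invariance then gives
$$\mathbb E|\langle X^je,e\rangle|^2=\frac{\mathbb E|\operatorname{tr}X^j|^2+n}{n(n+1)}\le\frac2n.$$
Applied to $X=WU$, this shows that the vectors $Q^je$ are asymptotically orthonormal. Consequently
$$\|x^\circ-Qx^\circ\|^2=\frac{2D^2}{(2\ell-1)^3}+o(1).$$
The limit is smaller than $\rho^2$, so $x_*=x^\circ$ with probability tending to one.

*Step 2: what the gradients reveal.* A gradient of processor 1 is determined by one *forward* product with $U$ and one *backward* product with $U^*$. The same holds for processor 2 and $W$. Orthogonalize each query against the directions on which that product is already known, inserting a dummy query if necessary. The $4T$ products then reveal relations $Q\mathsf a_i=\mathsf b_i$, where $(\mathsf a_i)$ and $(\mathsf b_i)$ are orthonormal families. In a forward product, $\mathsf a_i$ is the query and $\mathsf b_i$ the response. In a backward product the roles are reversed.

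Given the past, the unexplored parts of $U$ and $W$ are independent and Haar distributed. Each response can thus be generated from a fresh complex Gaussian $\xi_i$ with covariance $I_n/n$, by projecting away at most $2T$ known directions and normalizing. The response equals $\xi_i+o(1)$ and has inner product $o(1)$ with every earlier query and response.

Put $\bar Q=\sum_i\mathsf b_i\mathsf a_i^*$ and $M_{li}=\mathsf a_l^*\mathsf b_i$. Then $\|M\|\le1$ and $\|\bar Q^{j+1}\|=\|M^j\|$. Let $\mathcal F$ contain all queries, responses and random coins. Given $\mathcal F$, the law of $Q-\bar Q$ is invariant under multiplication by a complex phase. Expanding the power gives
$$\mathbb E[Q^j\mid\mathcal F]=\bar Q^j\qquad(j\ge0).\tag{16}$$
Similarly, $\mathbb EQ^j=0$ for $j\ne0$.

*Step 3: what the messages reveal.* Fix the coins, the Gaussians of processor 2, and a candidate string for the $kT$ bits of processor 1. These determine the $T$ orthonormal forward queries $q_l$ of processor 2, independently of the Gaussians of processor 1.

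Summing over the forward products $i$ of processor 1, the variable $n\sum_{l,i}|\langle q_l,\xi_i\rangle|^2$ has a Gamma law with shape $T^2$. It exceeds $2kT$ with probability at most $2^{T^2}e^{-kT}$. Take a union bound over the $2^{kT}$ strings and recall that $k=4n/\omega\to\infty$. With probability tending to one, the actual queries satisfy
$$\sum_{l,i}|\langle q_l,\xi_i\rangle|^2\le8T/\omega.$$
The same holds for backward products, and with the processors exchanged. Moreover, $M_{li}=0$ when $l$ and $i$ belong to the same processor. The forward–forward and backward–backward blocks of $M$ therefore have total squared Frobenius norm at most $32T/\omega+o(1)$.

*Step 4: powers of $M$.* List the backward products in reverse time order, followed by the forward products in time order. By Step 2, $M=M_0+o(1)$, where $M_0$ is the strictly lower triangular part of $M$. In particular, $\|M_0\|\le2$ with probability tending to one.

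Greedily split each of the two groups into maximal intervals whose principal submatrices of $M_0$ have Frobenius norm at most $1/4$. Adding the next index to any nonfinal interval gives squared norm above $1/16$. These enlarged submatrices overlap only in zero diagonal entries. With probability tending to one, the number of intervals is therefore at most $m=3+512T/\omega$.

Let $\Gamma$ be the diagonal matrix equal to $9^{-j}$ on the $j$-th interval. Each block subdiagonal of $M_0$ has norm at most $2$, so
$$\|\Gamma M_0\Gamma^{-1}\|\le\frac14+2\sum_{j\ge1}9^{-j}=\frac12.$$
Since $\|M^\ell\|\le1$ always, it follows that
$$\limsup_n\mathbb E\|M^\ell\|\le9^m2^{-\ell}.\tag{17}$$

*Step 5: the error.* Project the output onto the ball of radius $D$, which contains $x^\circ$, and call the result $\hat x$. Strong convexity and Step 1 give $\limsup_n\mathbb E\|\hat x-x^\circ\|^2\le2\varepsilon/\mu$.

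Let $\zeta=\sum_{j=\ell+1}^{2\ell}Q^je$. Then $\mathbb E\|\zeta\|^2=\ell$. Since $(1-1/\ell)^{2\ell}\ge1/16$, we also have $\mathbb E\langle x^\circ,\zeta\rangle\ge D/32$. By (16), $|\mathbb E\langle\hat x,\zeta\rangle|\le D\ell\,\mathbb E\|M^\ell\|$. The Cauchy–Schwarz inequality and (17) now give
$$\frac D{32}\le\sqrt{\frac{2\varepsilon\ell}\mu}+D\ell\,9^m2^{-\ell}=\frac D{64}+D\ell\,9^{3+512T/\omega}\,2^{-\ell}.$$
Once $\ell$ exceeds a universal constant, this forces $T\ge c\,\omega\ell$. Since $\ell=\Theta(\sqrt\nu)$, the proposition follows. ∎
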